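# A Short Proof of Almost Global Convergence for the Isoline Tracking in Circular Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and You steer a Dubins vehicle toward an isoline by a P-like feedback of the measured concentration. Their main result concerns a circular field, in which the signal decreases linearly with the distance to a source. It asserts global convergence, exponential after a finite time, to a clockwise orbit that approaches the isoline as the P gain grows. We give a short proof based on one function, the angular momentum plus a radial potential, which is nonincreasing on the whole state space. The assertion needs one correction: from an explicit value of the P gain onward, it fails on a nonempty set of initial states of measure zero. We prove it for every other initial state, and for all initial states below that gain. The control parameters need only be positive.

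*Key words:* Isoline tracking, Dubins vehicle, P-like controller, angular momentum, invariance principle.

## 1 Introduction

In isoline tracking, a vehicle must find a prescribed level curve of an unknown field and travel along it. The task arises in environmental monitoring (Zhang & Leonard 2010, Matveev et al. 2012), and becomes target circumnavigation when the field is circular. Dong & You (2020) solve it with a PI-like controller that uses only the concentration and its rate. Their main result, Proposition 3 of that paper, is the global convergence of the P-like version in a circular field. A later article on this controller is Dong, You & Li (2023), of which we have seen only the abstract. Our comparisons refer to the 2020 paper.

Two kinds of convergence analysis are relevant here. The first works with the range $r$ and the relative heading $\phi$. It shows by cases that $\phi$ enters a favorable half of its range, and applies a Lyapunov function there (Cao et al. 2013, Dong, You & Song 2019). The proof in Dong & You (2020) is of this kind. Its Lyapunov function has the form $\sin\phi+U(r)$, and the derivative contains a term of indefinite sign. The sign analysis therefore takes four cases. The entry into the favorable half takes four more, together with Dulac's criterion.

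The second kind uses Cartesian coordinates attached to the vehicle. The closest work to ours is Singh & Jain (2025, Theorem 1). For a different controller, they combine a quadratic function with a radial barrier, apply LaSalle's theorem, and obtain almost global convergence in an annulus. When expanded, their function has the same form as ours. Their barrier keeps the vehicle away from the center, and their only unwanted equilibrium is a hyperbolic saddle. Neither property is available for the controller of Dong and You.

In this paper, we prove the result of Dong and You by an argument of the second kind. Replacing $\sin\phi$ by $r\sin\phi$ cancels the indefinite term and gives a function $V$ with
$$\dot V=-c_1\alpha\, r\,\dot r^2\le 0,$$
where $c_1$ is the P gain and $\alpha$ is the slope of the field. A single application of LaSalle's theorem then replaces both case analyses and the exclusion of closed orbits. The function itself is classical. It is the canonical angular momentum of a charge in a rotationally symmetric magnetic field, whose conservation is known as Busch's theorem (see Burov 2001). Our contribution is to observe that the P-like controller dissipates it.

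The argument needs no upper bound on the control parameters and covers trajectories that cross the source. It also identifies the initial states from which the original assertion fails. They have measure zero, and they exist exactly when $c_1$ is at least an explicit threshold.

Sections 2 and 3 describe the model and the closed loop. Section 4 states the convergence result and adds a short proof of local stability for the PI-like controller. Section 5 gives an example with exceptional states, and Section 6 concludes. The main proof is in the Appendix.

## 2 Problem Formulation

Consider a Dubins vehicle
$$\dot{\boldsymbol p}=v[\cos\theta,\ \sin\theta]',\qquad \dot\theta=\omega, \tag{1}$$
with position $\boldsymbol p\in\mathbb R^2$, heading $\theta$, constant speed $v>0$ and control input $\omega$. Let $r=\|\boldsymbol p-\boldsymbol p_o\|$ be its distance to a source $\boldsymbol p_o$. As in Dong & You (2020), the measurement in a circular field is
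$$s=s_d-\alpha(r-r_d),\qquad \alpha>0,\ r_d>0. \tag{2}$$
The desired isoline $s=s_d$ is thus the circle $r=r_d$. An exponentially decaying field takes this form if its logarithm is used as the measurement.

Let $\phi$ be the counter-clockwise angle from $\boldsymbol p-\boldsymbol p_o$ to the heading, taken modulo $2\pi$ and represented in $(-\pi,\pi]$. For $r>0$, (1) gives
$$\dot r=v\cos\phi,\qquad \dot\phi=\omega-\frac vr\sin\phi. \tag{3}$$
We study the limit of the state $\boldsymbol x=[s,\phi]'$, which is an invertible affine function of $[r,\phi]'$.

## 3 The Controller for Dubins Vehicles

The PI-like controller of Dong & You (2020) is
$$\omega=c_1e+c_2\sigma,\qquad \dot\sigma=e,\qquad e=\dot s+c_3\tanh\big((s-s_d)/c_4\big). \tag{4}$$
Throughout, $c_1,c_3,c_4>0$. The P-like controller is the case $c_2=0$. By (2) and (3), it reads
$$\omega=-k\cos\phi-f(r), \tag{5}$$
where
$$k=c_1\alpha v,\qquad f(r)=c_1c_3\tanh\big(\alpha(r-r_d)/c_4\big).$$

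Set $\boldsymbol z=[z_1,z_2]'=r[\cos\phi,\ \sin\phi]'$. Then (3) and (5) become
$$\dot{\boldsymbol z}=G(\boldsymbol z):=\begin{bmatrix}v-\omega z_2\\ \omega z_1\end{bmatrix},\qquad \omega=-\frac{kz_1}{r}-f(r),\qquad r=\|\boldsymbol z\|. \tag{6}$$

Since $\omega$ is bounded, $G$ has at most linear growth and extends continuously by $G(\boldsymbol 0)=[v,0]'$. It is smooth off the origin. It is also locally Lipschitz on all of $\mathbb R^2$, because $f(r)\boldsymbol z$ is locally Lipschitz and the functions $z_1z_2/r$ and $z_1^2/r$ have bounded gradients off the origin. Hence (6) defines a flow $\Phi_t$ for all $t\in\mathbb R$, and each $\Phi_t$ is locally Lipschitz.

If a solution of (3) reaches $r=0$, it is continued by (6). The vehicle then drives through the source, in agreement with Dong et al. (2022, Definition 1).

## 4 Convergence in Circular Fields

### 4.1 Almost global convergence of the P-like controller

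We first list the equilibria. Define the threshold
$$c_*=\frac{v}{c_3\max_{0\le r\le r_d}\, r\tanh\big(\alpha(r_d-r)/c_4\big)}.$$

**Lemma 1.** *The system (6) has exactly the following equilibria.*

(a) *One equilibrium $\tilde{\boldsymbol x}_e=[s_e,-\pi/2]'$, where $s_e=s_d-\alpha(r_e-r_d)$ and $r_e>r_d$ is the unique solution of $rf(r)=v$. The error $s_d-s_e$ decreases to zero as $c_1\to\infty$.*

(b) *Zero, one or two equilibria with $\phi=\pi/2$, according as $c_1<c_*$, $c_1=c_*$ or $c_1>c_*$.*

**Proof.** The origin is not an equilibrium. Elsewhere, $G=\boldsymbol 0$ means $\omega z_2=v$ and $z_1=0$. With $h(r)=rf(r)$, this says that either $\phi=-\pi/2$ and $h(r)=v$, or $\phi=\pi/2$ and $h(r)=-v$.

The function $h$ is nonpositive on $[0,r_d]$ and increases strictly from $0$ to $\infty$ on $[r_d,\infty)$. Since $h/c_1$ does not depend on $c_1$, this gives (a). On $[0,r_d]$ we have $f'>0$ and $f''\ge0$, so $h''=2f'+rf''>0$. Moreover, $h(0)=h(r_d)=0$ and $\min h=-vc_1/c_*$. This gives (b). ∎

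The equilibria in (b) are counter-clockwise orbits, and we call them *reverse equilibria*. Let $\mathcal N$ be the set of initial states whose solutions converge to a reverse equilibrium. Convergence to $\tilde{\boldsymbol x}_e$ is impossible from $\mathcal N$. The main result shows that there is no other obstruction.

**Proposition 2.** *Consider the vehicle (1) in the field (2) under the P-like controller (5), with any $c_1,c_3,c_4>0$.*

(a) *There are constants $C,\rho>0$ such that, for every initial state outside $\mathcal N$ at time $t_0$, there is a finite $t_1>t_0$ with*
$$\|\boldsymbol x(t)-\tilde{\boldsymbol x}_e\|\le C\|\boldsymbol x(t_1)-\tilde{\boldsymbol x}_e\|\exp(-\rho(t-t_1)),\qquad\forall t>t_1. \tag{7}$$

(b) *The set $\mathcal N$ has Lebesgue measure zero. It is empty if and only if $c_1<c_*$.*

(c) *If $c_3\le\alpha v$, then every initial state with $\phi(t_0)\in[-\pi,0]$ lies outside $\mathcal N$.*

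The proof is given in the Appendix.

**Remark 3.** Dong & You (2020, Proposition 3) state (7) under the additional condition $c_3<\alpha v$. They set aside an unstable equilibrium but exclude no other initial state. Since (7) fails on $\mathcal N$, Proposition 2 proves their assertion in every case in which it is true. Section 5 shows that $\mathcal N$ can contain a whole curve under their conditions.

### 4.2 Local stability of the PI-like controller

The integrator in (4) removes the error $s_d-s_e$. Dong & You (2020, Proposition 5) show this locally by a quadratic Lyapunov function, assuming $c_1(c_1-2)\alpha v>c_2$ and $c_3<\alpha v$. The Routh–Hurwitz test gives the same conclusion under a weaker condition.

**Proposition 4.** *Consider (2) and (3) under the controller (4), with $c_1,c_3,c_4>0$ and $0<c_2\le c_1^2\alpha v$. Then $[r,\phi,\sigma]'=[r_d,-\pi/2,-v/(c_2r_d)]'$ is a locally exponentially stable equilibrium.*

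**Proof.** Substitution shows that this point is an equilibrium. With $a=\alpha v$ and $b=c_3\alpha/c_4$, the Jacobian there is
$$\begin{bmatrix}0&v&0\\-c_1b-v/r_d^2&-c_1a&c_2\\-b&-a&0\end{bmatrix}.$$
Its characteristic polynomial is
$$\lambda^3+c_1a\lambda^2+(c_1bv+c_2a+v^2/r_d^2)\lambda+c_2bv.$$
All coefficients are positive, and the product of the two middle ones exceeds $c_1^2abv\ge c_2bv$. Hence the Jacobian is Hurwitz. ∎

## 5 An Example with Exceptional Initial States

Take $v=\alpha=c_4=1$, $r_d=3$, $c_3=1/2$ and $c_1=\coth1$ in the P-like controller. These values satisfy $0<c_3<\alpha v$. Since $f(2)=-1/2$, the state $[r,\phi]'=[2,\pi/2]'$ is a reverse equilibrium. A vehicle that starts there circles counter-clockwise forever, so (7) fails.

The Jacobian of (3) under (5) at this state is
$$\begin{bmatrix}0&-1\\ 1/4-1/\sinh2&\coth1\end{bmatrix}.$$
Its determinant is negative because $\sinh2<4$, so the equilibrium is a saddle. By the stable manifold theorem (Perko 2001, Section 2.7), a saddle of a smooth planar system attracts a curve of initial states. Excluding the unstable equilibria alone therefore does not repair the original assertion.

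## 6 Conclusion

In a circular field, the P-like controller dissipates the canonical angular momentum of the vehicle. This gives a short proof of convergence to the clockwise orbit, exponential after a finite time, for all positive control parameters. The result holds from every initial state if $c_1<c_*$, and outside an unavoidable set of measure zero otherwise. The separate local result of Dong and You for general smooth fields is not treated here.

## Appendix. Proof of Proposition 2

Lemma 5 shows that every solution converges to an equilibrium, and Lemma 6 shows that $\mathcal N$ has measure zero. Linearization then gives the rate. We use three textbook facts about a system $\dot{\boldsymbol z}=G(\boldsymbol z)$.

- *LaSalle's theorem* (Khalil 2002, Theorem 4.4). Let $G$ be locally Lipschitz, and let $V$ be $C^1$ with $\dot V\le0$ on a compact positively invariant set $\Omega$. Then every solution in $\Omega$ approaches the largest invariant subset of $\Omega\cap\{\dot V=0\}$.
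- *Linearization* (Khalil 2002, Corollary 4.3). An equilibrium near which $G$ is smooth, and at which the Jacobian is Hurwitz, is locally exponentially stable.
- *Liouville's formula.* Along a trajectory near which $G$ is smooth, $\det D\Phi_t(\boldsymbol z)=\exp\int_0^t\operatorname{div}G(\Phi_\tau(\boldsymbol z))\,\mathrm d\tau$.

**Lemma 5.** *Every solution of (6) converges to an equilibrium.*

**Proof.** Let
$$V(\boldsymbol z)=vz_2+\int_0^{r}\tau f(\tau)\,\mathrm d\tau .$$
This function is $C^1$ on $\mathbb R^2$, with gradient $[0,v]'+f(r)\boldsymbol z$. Since $f(r)\to c_1c_3>0$ as $r\to\infty$, the integral grows quadratically, so the sublevel sets of $V$ are compact. Along (6),
$$\dot V=vz_1\big(\omega+f(r)\big)=-\frac{kvz_1^2}{r}\le0, \tag{8}$$
with $\dot V=0$ at the origin.

By LaSalle's theorem on a sublevel set, each solution approaches an invariant subset of the line $z_1=0$. On this line $\dot z_2=0$, so any solution that stays on it is constant. The invariant subset thus consists of equilibria. There are finitely many by Lemma 1, and a continuous curve that approaches a finite set converges to one of its points. ∎

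The next proof uses the familiar principle that expansion of area prevents the attraction of a set of positive area; compare Rantzer (2001).

**Lemma 6.** *The set $\mathcal N$ has measure zero.*

**Proof.** By (5) and (6), off the origin,
$$\operatorname{div}G=z_1\frac{\partial\omega}{\partial z_2}-z_2\frac{\partial\omega}{\partial z_1}=\frac{\partial\omega}{\partial\phi}=k\sin\phi .$$
Fix a reverse equilibrium. Choose a closed disc $B$ centered at it that excludes the origin and on which $\sin\phi\ge1/2$. The set
$$K=\{\boldsymbol z:\ \Phi_t(\boldsymbol z)\in B\ \text{ for all } t\ge0\}$$
is compact, and $\Phi_1$ maps it injectively into itself. By Liouville's formula,
$$\operatorname{area}(K)\ge\operatorname{area}(\Phi_1(K))\ge \exp(k/2)\operatorname{area}(K).$$
Hence $K$ has area zero.

Every initial state attracted to this equilibrium lies in $\bigcup_{n\in\mathbb N}\Phi_{-n}(K)$. This union has area zero, since locally Lipschitz maps of the plane send null sets to null sets. There are at most two reverse equilibria, so the lemma follows. ∎

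**Proof of Proposition 2.** (a) By Lemmas 1 and 5, every solution that starts outside $\mathcal N$ converges to $\tilde{\boldsymbol x}_e$. In the coordinates $[r,\phi]'$, the Jacobian at this equilibrium is
$$\begin{bmatrix}0&v\\-f'(r_e)-v/r_e^2&-k\end{bmatrix}.$$
It has negative trace and positive determinant, so $\tilde{\boldsymbol x}_e$ is locally exponentially stable. That is, there are $C,\rho>0$ and a neighborhood of $\tilde{\boldsymbol x}_e$ such that (7) holds whenever $\boldsymbol x(t_1)$ lies in that neighborhood. Convergence provides such a $t_1>t_0$.

(b) The first claim is Lemma 6. The second follows from Lemma 1(b), since each reverse equilibrium belongs to $\mathcal N$.

(c) If $c_3\le\alpha v$, then $|f|\le k$. For $r>0$, (6) gives
$$\dot z_2\le k\frac{|z_1|}{r}\big(r-|z_1|\big)\le k|z_2|.$$
Thus $\exp(-kt)z_2(t)$ is nonincreasing whenever $z_2>0$, and $z_2(t_0)\le0$ implies $z_2(t)\le0$ for all $t\ge t_0$. Such a solution cannot converge to a reverse equilibrium, where $z_2>0$. ∎
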